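# Which graphs can multivariate functional data have at different coarseness scales?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which sequences of graphs occur as the conditional independence graphs of one Gaussian functional process summed over nested partitions. If every region is split, then every sequence of connected graphs occurs. When some regions are left unsplit, we give a necessary and sufficient criterion, under a connectivity condition on the pieces of each region. We then ask how many Karhunen–Loève terms a pair of graphs requires. For internally connected regions and bounded degrees, a cut ratio determines this number up to a logarithmic factor. On a planar lattice of $M$ such regions, order $\sqrt M$ terms are necessary and sufficient to produce every coarse graph. Without internal connectivity, a tree on six nodes can already require infinitely many terms, and it is undecidable whether finitely many suffice.

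*Keywords:* Functional graphical model, Aggregation, Nested partitions, Karhunen–Loève truncation

## 1 Introduction

Brain imaging data are often analyzed under several nested parcellations. Pircalabelu and Claeskens (2022) consider fMRI signals on 64 coarse regions, subdivided into 122 finer ones. They represent each signal by a few Karhunen–Loève (KL) scores and estimate one sparse Gaussian graph per scale. As in Pircalabelu et al. (2016), the graphs are regarded as descriptions of a common connectivity pattern, and are expected to be similar.

When regional signals are voxel averages, the fine signals determine the coarse ones. The graphs therefore have to be compatible with a single process. This raises a question that precedes estimation: which sequences of graphs are compatible?

For scalar data, it is known that local averaging generally destroys the Markov property of a Gaussian field (Lakshmanan and Derin, 1993; Krishnamachari and Chellappa, 1997). Pérez and Heitz (1996) describe the edges that can appear when a Markov field is restricted to fewer sites. The closest work is Han et al. (2014). They show by example that averaging within regions can change the graph, and give conditions on factor models under which it is preserved. These results say when a Markov structure survives. To our knowledge, the set of attainable graph sequences has not been determined.

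Our purpose is to determine this set for functional data. The answer is that aggregation forces almost no similarity. Apart from restrictions due to disconnectedness and unsplit regions, any constraint between the graphs comes from truncating the KL expansion.

Section 2 defines the problem and Section 3 gives the main construction. Section 4 states the characterization and bounds the number of KL terms. Section 5 treats finite expansions for regions that are not internally connected, and Section 6 is a discussion. The proofs follow the references.

## 2 Graphs at nested scales

Let $V^c$ be the finite set of regions at scale $c=1,\dots,C$, scale 1 being the coarsest. Each $h\in V^c$ with $c<C$ is partitioned into $|h|$ regions of $V^{c+1}$, called its *pieces*. We write $a\in h$ for a piece, and call $h$ *split* if $|h|\ge2$. Unsplit regions matter in practice: the parcellation above has at least six.

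The finest signals $U^C_a$ are centered, jointly Gaussian elements of $L^2(\mathcal T)$, for an interval $\mathcal T$, and
$$U_h^c=\sum_{a\in h}U_a^{c+1}. \tag{1}$$
Voxel averages satisfy (1) after each is multiplied by its number of voxels. The graph $G^c$ joins two regions unless their signals are conditionally independent given all other signals at scale $c$. This is the functional graph of Qiao et al. (2019). For finite expansions, it is obtained from the graph on the scores by merging the nodes of each region.

We call the process *regular* if, for some $\kappa>0$ and all $f_a\in L^2(\mathcal T)$,
$$\operatorname{var}\Big(\sum_a\langle f_a,U_a^C\rangle\Big)\ge\kappa\sum_a\operatorname{var}\langle f_a,U_a^C\rangle. \tag{2}$$
For finite expansions, (2) says that the pooled scores have a nonsingular covariance matrix. By the Cauchy–Schwarz inequality, (2) passes to all coarser scales, with a smaller constant.

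A sequence $(G^1,\dots,G^C)$ is *realizable* if these are exactly the graphs of a regular process. We denote by $L^*(G^1,\dots,G^C)$ the least $L$ for which some realization has at most $L$ KL terms in each $U_a^C$, with $L^*=\infty$ if there is none. Different signals may have different eigenfunctions.

The *quotient graph* $Q^c$ on $V^c$ joins two regions if some of their pieces are adjacent in $G^{c+1}$. It is the graph one would guess at scale $c$. A *cluster* is a connected component of the subgraph of $Q^c$ induced by the split regions. A pair of distinct regions is *free* if there is a cluster such that each of the two lies in it or is adjacent to it.

A toy example shows how $G^c$ can differ from $Q^c$. Let $C=2$, and let each region consist of two pieces $a,a'$ that are adjacent in $G^2$. Take a Gaussian vector $(x_a)$ with graph $G^2$, independent standard normal variables $\epsilon_a$, and orthonormal functions $\phi_1,\phi_2$. Put
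$$U_a^2=x_a\phi_1+(\epsilon_a-x_{a'})\phi_2,\qquad U_{a'}^2=(\epsilon_{a'}-x_a)\phi_1+x_{a'}\phi_2 .$$
The fine graph is $G^2$, while the coarse signals $\epsilon_{a'}\phi_1+\epsilon_a\phi_2$ are independent. Each $x_a$ is *masked* by a noisy negative copy in the other piece.

## 3 Obtaining a refinement with a prescribed graph

The construction uses masked variables to carry dependence along the edges of the fine graph. Call a countable centered Gaussian family *well conditioned* if its covariance matrix is a bounded operator on $\ell^2$ with a bounded inverse, the concentration operator.

The input is a well-conditioned family of vectors $(y_h)_{h\in V^c}$, all indexed by the same nonempty countable set $\Lambda$. Its concentration operator is $\Omega$ and its graph is $G^c$. We create Gaussian vectors indexed by $\Lambda$, called *ports*, each located at a piece. Every occurrence of $\epsilon$ or $\epsilon_j$ denotes a new, independent standard Gaussian vector. The paths used below exist under condition (A) of Section 4.

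**Step 1: Set aside some noise.** Let $P$ be the coordinate projection on the split regions, and take $0<\tau<\|\Omega\|^{-1}$. Let $(z_h)$ have concentration operator $K=(\Omega^{-1}-\tau P)^{-1}$. Locate $z_h$ at a piece $r(h)\in h$. These ports are *visible*. The ports created in Steps 2 and 3 are *hidden*.

**Step 2: Reroute the free pairs.** For each free pair $\{h,k\}$, choose a sequence $r(h)=a_0,\dots,a_s=r(k)$ with $s\ge2$. Consecutive terms must be equal or adjacent in $G^{c+1}$, and the interior terms must be pieces of split regions. Put $D=I$ if $h,k$ are unsplit and adjacent in $Q^c$, and $D=0$ otherwise. With $x_0=z_h$, create at $a_j$ the port
$$x_j=x_{j-1}-(K_{hk}-D)z_k+\epsilon_j,\qquad j=1,\dots,s-1. \tag{3}$$

**Step 3: Supply the fine edges.** For each edge $ab$ of $G^{c+1}$ with $b$ in a split region, take a port $x$ at $a$ and create the port $x+\epsilon$ at $b$. If $a$ has no port yet, first give it a port $\epsilon$.

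**Step 4: Mask the hidden ports.** For each hidden port $x_0$, located at $a_0\in h$, take a shortest path $a_0,\dots,a_s$ through pieces of split regions to another piece $a_s\in h$. Create at $a_j$ the port
$$x_j=\tfrac12x_{j-1}+\epsilon_j,\qquad j=1,\dots,s. \tag{4}$$
The last port $x_s$ is the *mask* of $x_0$. The ports $x_1,\dots,x_{s-1}$ are hidden and are masked in turn. This may continue for infinitely many generations.

**Step 5: Assemble.** Each piece $a$ receives a vector $w_a$ made of layers indexed by $\Lambda$.

- In layer 0, the piece $r(h)$ receives $z_h$. The other pieces of $h$ receive independent noise with covariance $\tau I/(|h|-1)$.
- In layer $i\ge1$, the $i$th hidden port $x_0$ of region $h$ is entered at its location $a_0$, and $-2^sx_s$ is entered at $a_s$.
- All remaining positions receive independent standard noise, so that all pieces have the same number of layers.

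## 4 Theoretical properties

**Connectivity conditions.** We consider two conditions, each imposed for all $c<C$:

- (A) any two pieces of a split region are joined in $G^{c+1}$ by a path consisting of pieces of split regions;
- (B) the pieces of each region induce a connected subgraph of $G^{c+1}$.

Condition (B) implies (A). Condition (A) also holds whenever all regions are split and $G^2,\dots,G^C$ are connected.

**Proposition 1** *Under (A), the sequence $(G^1,\dots,G^C)$ is realizable if and only if, for every $c<C$, the graphs $G^c$ and $Q^c$ agree on all pairs that are not free. Under (B), the realization can be chosen so that all signals at all scales have the same finite number of KL terms.*

*In particular, if all regions are split, any connected graphs $G^2,\dots,G^C$ and any graph $G^1$ form a realizable sequence.*

Necessity is the familiar fill-in rule for Schur complements, and does not use (A). The new content is that there is no other restriction. Sufficiency can fail without (A). For two regions of two pieces each, let $G^2$ consist of one edge between the regions. The pair is free, but the two sums are necessarily dependent.

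For the next two results, let $C=2$ and $M=|V^1|\ge2$. Assume that (B) holds, that $G^2$ is connected, and that each region has between 2 and $\Delta$ pieces. For $S\subset V^1$, let $e^c(S)$ count the edges of $G^c$ that run between the regions in $S$ and the other regions. Put
$$\chi=\max_{\emptyset\ne S\subsetneq V^1}\frac{e^1(S)}{e^2(S)}.$$

**Proposition 2** *If both graphs have maximal degree at most $\Delta$, then*
$$\frac{\chi}{2\Delta^2}\le L^*(G^1,G^2)\le c_\Delta(1+\chi)\log M,$$
*where $c_\Delta$ depends only on $\Delta$.*

**Proposition 3** *If $Q^1$ is the $m\times m$ square lattice, so that $M=m^2$, then*
$$\frac{\lfloor m/2\rfloor}{\Delta^2}\le\max_{G^1}L^*(G^1,G^2)\le2\Delta m,$$
*where the maximum is over all graphs on $V^1$, of any degree.*

Proposition 2 describes what a sparse fine graph implies about a sparse coarse graph at a given truncation level. It bounds the number of coarse edges across each cut and, up to a logarithmic factor in $L$, implies nothing else. If $Q^1$ is an expander, $O(\log M)$ terms already allow every coarse graph of bounded degree. Proposition 3 gives the exact order of $L$ at which a lattice-like fine graph stops restricting the coarse graph.

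## 5 Extensions

Proposition 1 guarantees finite expansions only under (B). The next two results show that the infinite recursion in Step 4 cannot be avoided in general. In both, $C=2$, each region has two pieces, $G^2$ is connected and $G^1$ has no edges. Every such pair is realizable, by Proposition 1.

**Proposition 4** *Let the regions be $\{1,1'\}$, $\{2,2'\}$ and $\{3,3'\}$. Let $G^2$ be the tree with central edge $\{2,3\}$, leaves $1,3'$ attached to $2$, and leaves $1',2'$ attached to $3$. Then $L^*(G^1,G^2)=\infty$.*

**Proposition 5** *No algorithm decides, for the pairs of this section, whether $L^*(G^1,G^2)$ is finite. Consequently, the finite values of $L^*$ are bounded by no computable function of the number of regions.*

Thus six Gaussian random functions can have this tree as their graph while the three regional sums are independent. Six jointly nonsingular Gaussian vectors cannot, whatever their dimension.

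Proposition 5 is proved by reduction from a theorem of Slofstra (2019), in the hypergraph form of Fritz (2021). Undecidability results for conditional independence of discrete variables are due to Li (2023) and Kühne and Yashfe (2022).

## 6 Discussion

Similarity of the graphs across scales does not follow from the nested design. It is an additional modeling assumption, which may well be useful. The support it receives from the model weakens as more KL terms are retained. For connected graphs with all regions split, no constraint remains in the functional limit.

Our results concern exact zeros. The constructions rely on cancellations, and we make no claim about the strength of the edges or about typical data. We leave open whether the logarithm in Proposition 2 is needed, and which sequences are realizable when (A) fails.

# Supplementary Materials

## 1 Proof of Proposition 1

We use the following standard fact. If a well-conditioned family $x$ with concentration operator $\Theta$ is partitioned into groups, then two groups are conditionally independent given the rest exactly when their block of $\Theta$ vanishes. Indeed, the variables $\Theta x$ are biorthogonal to $x$ and have covariance $\Theta$. Those indexed by the two groups span the orthogonal complement of the remaining variables of $x$. The conditional covariance of the two groups is therefore the inverse of the corresponding $2\times2$ block of $\Theta$.

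**Necessity.** For $h\in V^c$, let $\mathcal H_h$ be the closed span of the variables $\langle f,U_a^{c+1}\rangle$ with $a\in h$. Let $\mathcal K_h\subseteq\mathcal H_h$ be the closed span of the variables $\langle f,U_h^c\rangle$. Extend an orthonormal basis of $\mathcal K_h$ to one of $\mathcal H_h$.

By (2), the standardized scores at scale $c+1$ are well conditioned. The new bases arise from them by a separate isomorphism in each region. Their union is thus well conditioned, and its concentration operator $\Theta$ has block pattern $Q^c$.

Let the index 1 refer to the bases of the $\mathcal K_h$, and the index 2 to the added vectors. The concentration operator at scale $c$ is
$$\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}.$$
Added vectors occur only in split regions, so $\Theta_{22}$ is block diagonal over clusters. The second term therefore vanishes on every pair that is not free.

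If such a pair is not an edge of $Q^c$, the first term vanishes too. If it is an edge, both regions are unsplit, because an edge with a split endpoint is free. The first term is then the whole nonzero block of $\Theta$. Hence $G^c$ and $Q^c$ agree on the pair.

**Sufficiency.** By (A), the pieces of a cluster induce a connected subgraph of $G^{c+1}$. For a free pair, each of $r(h),r(k)$ lies in or is adjacent to one such subgraph, so the sequences in Step 2 exist. All hidden ports lie in split regions, so the paths in Step 4 exist as well.

*Step 1.* We have
$$K=\Omega+\Omega P(\tau^{-1}I-P\Omega P)^{-1}P\Omega. \tag{5}$$
By hypothesis, an edge of $G^c$ at a split region $h$ is free or belongs to $Q^c$. In either case its other endpoint lies in, or is adjacent to, the cluster of $h$. Thus $P\Omega P$ is block diagonal over clusters, and (5) gives $K_{hk}=\Omega_{hk}$ for every pair that is not free.

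*Step 2.* Write $E=K_{hk}-D$. The ports (3) add
$$\sum_{j=1}^{s-1}\|x_j-x_{j-1}+Ez_k\|^2$$
to the quadratic form of the concentration operator. The cross terms involving $z_k$ telescope to $2\langle x_{s-1}-z_h,Ez_k\rangle$. The block between $z_h$ and $z_k$ therefore becomes $K_{hk}-E=D$. All other new off-diagonal blocks join consecutive members of $z_h,x_1,\dots,x_{s-1},z_k$.

After Step 2, two visible ports have a nonzero block exactly when their regions are unsplit and adjacent in $Q^c$. For free pairs this is the definition of $D$. For the other pairs it follows from Step 1 and the hypothesis.

*Step 3.* Each port $x+\epsilon$ adds the block $-I$ between itself and $x$, and changes no other off-diagonal block. Now every edge of $G^{c+1}$ carries a nonzero block, and every nonzero block joins ports at equal or adjacent pieces.

So far there are finitely many ports. They arise from $z$ and independent noise by a block triangular map with bounded blocks and identity diagonal, so they are well conditioned. Let $\Theta_0$ be their concentration operator.

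*Step 4.* In (4), call $x_{j-1}$ the parent of $x_j$. Define an operator $J$ by $(Jx)_p=x_{\mathrm{parent}(p)}$ for ports $p$ created in Step 4, and $(Jx)_p=0$ for earlier ports. A port has at most two children: the next port on the path that created it, and the first port on its own masking path. Hence $\|J\|\le\sqrt2$, and $I-J/2$ has a bounded inverse.

The vector $(I-J/2)x$ consists of the earlier ports and the new noise. The family of all ports is thus well conditioned, with concentration operator
$$(I-J/2)^\top\operatorname{diag}(\Theta_0,I)(I-J/2).$$
The off-diagonal blocks of $\Theta_0$ are unchanged. The only new ones join a port to its parent, along an edge of $G^{c+1}$.

*Step 5.* Each port is entered exactly once, at its own location, multiplied by one of finitely many nonzero constants. All other entries are independent noise. So $(w_a)$ is well conditioned and its graph is $G^{c+1}$.

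Consider the sums $\sum_{a\in h}w_a$. Their layers 0 have joint covariance $K^{-1}+\tau P=\Omega^{-1}$, so they have the law of $y$. In any other layer, the sum consists of filler noise and at most one term
$$x_0-2^sx_s=-\sum_{j=1}^s2^j\epsilon_j .$$
Different hidden ports use disjoint sets of noise vectors, all independent of layer 0. The sums therefore consist of a copy of $y$, together with further coordinates that are independent of this copy and independent between regions.

*Induction over scales.* Start at scale 1 with scalar variables whose concentration matrix is $I$ plus a small positive multiple of the adjacency matrix of $G^1$. Apply the construction $C-1$ times. When the final family $(w_a)$ is summed to scale $c$, we obtain a copy of the family built at that scale, with extra coordinates that are independent of it and between regions. The graph at scale $c$ is thus $G^c$.

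Finally, enumerate the coordinates, take orthonormal functions $\phi_l$, and put $U_a^C=\sum_l2^{-l}w_{al}\phi_l$. This commutes with summation, preserves the generated $\sigma$-fields, and satisfies (2).

Under (B), every path in Step 4 has length one, so all families are finite. Their sums are nonsingular, and every signal has the same number of KL terms. If all regions are split and $G^{c+1}$ is connected, there is one cluster and every pair is free, which gives the last assertion. $\square$

## 2 Proof of Proposition 2

**Lower bound.** Consider a realization with at most $L$ terms. Regard each signal as a random vector in the span of its eigenfunctions, and let $\Theta$ and $\Omega$ be the fine and coarse concentration matrices.

If a positive definite matrix is partitioned into two groups, its off-diagonal block has the same rank as that of its inverse. Summing within each side of a cut cannot increase the rank of the cross-covariance. Therefore
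$$\operatorname{rank}\Omega_{S,S^c}\le\operatorname{rank}\Theta_{S,S^c}\le L\,e^2(S), \tag{6}$$
where $S^c$ is the complement of $S$.

The coarse edges across the cut form a bipartite graph of degree at most $\Delta$. Greedy selection gives an induced matching of this bipartite graph with at least $e^1(S)/(2\Delta^2)$ edges. The corresponding submatrix of $\Omega_{S,S^c}$ is block diagonal with nonzero blocks. Its rank is at least $e^1(S)/(2\Delta^2)$, and (6) gives the bound.

**Upper bound.** We use the following form of Steps 4 and 5, under the common assumptions of Propositions 2 and 3.

**Lemma 1** *Take a nonsingular family of scalar ports, at most $N$ per region, whose concentration matrix joins only ports at equal or adjacent pieces. Declare any subset visible. Add independent standard noise to each visible port, and let $H$ be the graph of the resulting variables, grouped by region. Then $L^*(H,G^2)\le N+\Delta$.*

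*Proof.* Add one hidden port at each piece. Let these be independent of the given ports and have joint graph $G^2$. Mask all ports that are not visible as in Step 4, using paths of length one. Assemble as in Step 5, giving each visible port its own layer, treated like layer 0 with $\tau=1$.

At most $N+\Delta$ layers are needed. As in the preceding proof, the fine graph is $G^2$. The sums consist of the noisy visible ports and independent noise. $\square$

Form a multigraph on $V^1$ with one edge of unit capacity for each edge of $G^2$ between different regions. Place a unit demand on each edge of $G^1$.

The flow–cut theorem of Linial et al. (1995) and Aumann and Rabani (1998) states the following. If there are $k$ demand pairs, and the demand across every cut is at most $\chi$ times its capacity, then the demands can be routed fractionally with congestion $O(\chi\log 2k)$. Here this gives congestion $\mu=O(\chi\log M)$.

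Following Raghavan and Thompson (1987), choose one simple path for each demand, independently and according to its flow. The load of an edge is a sum of independent Bernoulli variables with mean at most $\mu$. For $t\ge6\mu$, it reaches $t$ with probability at most $2^{-t}$. There are at most $\Delta^2M$ edges, so some choice has all loads below $t=6\mu+\log_2(2\Delta^2M)$. Each region then meets at most $\Delta^2t$ paths.

By (B), each path lifts to a path of $G^2$ that uses at most $\Delta$ pieces per region. Along each lifted path place an independent chain $x_0=\epsilon_0$, $x_j=x_{j-1}+\epsilon_j$, and declare its two ends visible. The visible ports form independent pairs, one for each edge of $G^1$, and the members of each pair are correlated. So $H=G^1$, and Lemma 1 applies with $N\le\Delta^3t$. $\square$

## 3 Proof of Proposition 3

For the lower bound, let $S$ consist of the first $\lfloor m/2\rfloor$ columns, and let $G^1$ be a matching of $S$ into its complement. Then $\operatorname{rank}\Omega_{S,S^c}\ge m\lfloor m/2\rfloor$ and $e^2(S)\le\Delta^2m$. Now apply (6).

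For the upper bound we use the crosses of the lattice, a standard device in the theory of graph minors. For a region $h$, let $X_h$ be the set of pieces of all regions in its row or column. These sets are connected in $G^2$, and any two of them intersect.

Take a spanning tree of $X_h$ rooted in $h$. Put a visible standard normal port $z_h$ at the root. At every other node, put a port equal to its parent plus new noise. Do this independently for all $h$. There are at most $(2m-1)\Delta$ ports per region, and every port in the tree of $h$ has covariance 1 with $z_h$.

For each pair $\{h,k\}$, choose a piece in $X_h\cap X_k$. Change the concentration entry between the ports of the two trees at this piece from 0 to $t_{hk}$. The matrix stays positive definite for small $t=(t_{hk})$.

Let $\Gamma(t)$ be the covariance matrix of the noisy visible ports. Then $\Gamma(0)=2I$. At $t=0$, the derivative of $\Gamma$ with respect to $t_{hk}$ equals $-1$ in positions $(h,k)$ and $(k,h)$, and is zero elsewhere. The map from $t$ to the off-diagonal entries of $\Gamma(t)^{-1}$ thus vanishes at zero and has Jacobian $I/4$ there.

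By the inverse function theorem, its image contains a neighborhood of zero, and hence vectors with every pattern of zeros. Lemma 1 gives $L^*\le2\Delta m$ for every $G^1$. $\square$

## 4 Proof of Proposition 4

The next lemma constructs an orthogonal representation of the fine graph, in the sense of Lovász (1979) but with subspaces in place of vectors.

**Lemma 2** *Consider a realization with finitely many terms in which $G^1$ has no edges and each region has two non-adjacent pieces $u,u'$. Let $F_a$ be the span of the eigenfunctions of $U_a^2$, and let $\Theta$ be the concentration matrix on $\bigoplus_aF_a$. There are linear maps $W_a:F_a\to\mathbb R^k$, with ranges $E_a$, such that:*

1. *$W_a^\top W_b=\Theta_{ab}$ whenever $a,b$ lie in different regions;*
2. *if one piece is chosen from each region and the chosen pieces are pairwise non-adjacent, then $\mathbb R^k$ is the orthogonal direct sum of their spaces $E_a$;*
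3. *if $u'$ belongs to such a choice, the orthogonal projection from $E_u$ to $E_{u'}$ is onto.*

*Proof.* Let $A:\bigoplus_aF_a\to\bigoplus_u(F_u+F_{u'})$ be the summation map. It is onto, and its kernel has dimension $k=\sum_uk_u$, where $k_u=\dim(F_u\cap F_{u'})$. The coarse concentration matrix $\Omega=(A\Theta^{-1}A^\top)^{-1}$ is block diagonal.

If $\Pi$ is the orthogonal projection on the range of $\Theta^{-1/2}A^\top$, then
$$\Theta-A^\top\Omega A=\Theta^{1/2}(I-\Pi)\Theta^{1/2}.$$
This matrix is positive semidefinite of rank $k$. Write it as $W^\top W$, where $W=(W_a)$ has $k$ rows. Since $A^\top\Omega A$ is block diagonal over regions, claim 1 follows.

Because $\Theta_{uu'}=0$, every nonzero $g\in F_u\cap F_{u'}$ satisfies
$$\langle W_ug,W_{u'}g\rangle=-\langle g,\Omega_{uu}g\rangle<0. \tag{7}$$
Thus $E_u$ and $E_{u'}$ both have dimension at least $k_u$. The spaces in claim 2 are orthogonal by claim 1. They must therefore have dimensions exactly $k_u$, and they fill $\mathbb R^k$.

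By (7), projecting $W_ug$ on $E_{u'}$ is an injective map on $F_u\cap F_{u'}$. When $\dim E_{u'}=k_u$ it is also onto, which proves claim 3. $\square$

Suppose that the tree of Proposition 4 had a finite realization. Both $\{1,2',3'\}$ and $\{1',2',3'\}$ consist of leaves, so claim 2 gives
$$E_1=(E_{2'}\oplus E_{3'})^\perp=E_{1'}.$$
Since $2$ and $1'$ are not adjacent, $E_2$ is orthogonal to $E_{1'}=E_1$. Hence $\Theta_{12}=0$, although $\{1,2\}$ is an edge. $\square$

## 5 Proof of Proposition 5

Let $e_1,\dots,e_m$ be nonempty sets with finite union $\mathcal A$. Call this hypergraph *solvable* if, for some $d\ge1$, there are orthogonal projections $(P_\alpha)_{\alpha\in\mathcal A}$ on $\mathbb R^d$ with
$$\sum_{\alpha\in e_i}P_\alpha=I,\qquad i=1,\dots,m.$$

Solvability is undecidable. Slofstra (2019, Corollary 1.4 and Theorem 3.2) shows that it is undecidable whether a binary linear system has an operator solution in a nonzero finite-dimensional Hilbert space. Fritz (2021, Lemma 10) computes from the system a hypergraph whose projection solutions correspond to its operator solutions on the same space. Real and complex solvability are equivalent, by viewing $\mathbb C^d$ as $\mathbb R^{2d}$.

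**The graph.** Take regions labeled $o$, $f$, $q_1,\dots,q_{2m}$, and $\alpha,p_\alpha$ for $\alpha\in\mathcal A$. Region $u$ has pieces $u,u'$. We first define an auxiliary directed graph on the regions. Its arcs carry labels $B_{uv}$, which are used when a solution is given.

The *constrained* arcs are:

| Arc $u\to v$ | Label $B_{uv}$ | Common in-neighbors of $u$ and $v$ |
|---|---|---|
| $o\to\alpha$ | $P_\alpha$ | $p_\alpha$ |
| $p_\alpha\to o$ | $I$ | $q_{2m}$ |
| $q_j\to o$, $j\ge2$ | $I$ | $q_{j-1}$ |
| $q_{2i-1}\to q_{2i}$ | $-I$ | $f$ |
| $f\to q_{2i-1}$ | $I$ | all $\alpha\in e_i$ |
| $\alpha\to f$ | $P_\alpha$ | $o$ |

The remaining arcs are:

- $p_\alpha\to\alpha$, with label $-P_\alpha$;
- $q_1\to o$ and $f\to q_{2i}$, with label $I$;
- $q_{2m}\to p_\alpha$, $o\to f$, $q_{2i}\to q_{2i+1}$ for $i<m$, and $\alpha\to q_{2i-1}$ for $\alpha\in e_i$, with label $-I$.

No arc occurs in both directions. The last column of the table takes all arcs into account. Distinct $\alpha,\beta\in\mathcal A$ are not joined by an arc, and $o$ is their only common in-neighbor.

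Call $\{u,v\}$ a *constrained pair* if it carries a constrained arc, or consists of two elements of the same $e_i$. Let $G^{\max}$ have an edge $u'v$ for every arc $u\to v$, an edge $uv$ for every unconstrained pair, and no other edges.

We claim that the hypergraph is solvable if and only if $L^*(G^1,G^2)<\infty$ for some connected spanning subgraph $G^2$ of $G^{\max}$ that contains an edge $o'\alpha$. There are finitely many such subgraphs, so the claim implies undecidability.

**From projections to a realization.** Let $T$ be the block matrix with $T_{uu}=I$, with $T_{uv}=B_{uv}$ on arcs, and with zeros elsewhere. For a constrained arc, each row of the table gives
$$(T^\top T)_{uv}=B_{uv}+\sum_{w\to u,\ w\to v}B_{wu}^\top B_{wv}=0.$$
For distinct $\alpha,\beta\in e_i$, we have $(T^\top T)_{\alpha\beta}=P_\alpha P_\beta=0$, since projections that sum to $I$ are mutually orthogonal.

Take $\gamma>0$ with $\gamma^2\|T\|<1$. Define vectors $x=(x_u)$ and $x'=(x_{u'})$ by requiring that $x+x'$ and $\gamma Tx-\gamma^{-1}x'$ be independent standard Gaussian vectors. This linear system is invertible, and the regional sums are independent. The quadratic form of the concentration matrix is
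$$x^\top(I+\gamma^2T^\top T)x+2x'^\top(I-T)x+(1+\gamma^{-2})\|x'\|^2.$$
Its graph is therefore a subgraph of $G^{\max}$. It contains $u'v$ whenever $B_{uv}\ne0$, and in particular some edge $o'\alpha$.

It remains to check that this graph is connected.

- The piece $o$ is adjacent to all $p_\alpha'$ and $q_j'$.
- The edges $q_{j-1}'q_j$, $f'q_j$ and $q_{2m}'p_\alpha$ reach all $q_j$, the piece $f'$, and all $p_\alpha$.
- For $\alpha\in e_i$, both $\alpha'$ and $\alpha$ are adjacent to $q_{2i-1}$, the latter because $(T^\top T)_{\alpha q_{2i-1}}=-I$.
- The piece $f$ is adjacent to $o'$ and to every $\alpha'$ with $P_\alpha\ne0$.

**From a realization to projections.** Apply Lemma 2. The primed pieces are pairwise non-adjacent, so $\mathbb R^k=\bigoplus_wE_{w'}$.

Let $T_{wu}:F_u\to E_{w'}$ be $W_u$ followed by orthogonal projection. For $w\ne u$, this map is nonzero exactly when $w'u$ is an edge, which requires an arc $w\to u$. By claim 3, $T_{uu}$ is onto, so $T_{uu}^\top$ has a left inverse $R_u$.

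Every constrained pair satisfies $\sum_wT_{wu}^\top T_{wv}=\Theta_{uv}=0$. For a constrained arc $u\to v$, this gives
$$T_{uv}=-R_u\sum_{w\to u,\ w\to v}T_{wu}^\top T_{wv}. \tag{8}$$
For distinct $\alpha,\beta\in e_i$, it gives $T_{o\alpha}^\top T_{o\beta}=0$. So the spaces $S_\alpha=\operatorname{range}T_{o\alpha}$, $\alpha\in e_i$, are mutually orthogonal.

Put $S_0=\operatorname{range}(R_oT_{q_{2m}o}^\top)$. Equation (8), for the first two rows of the table, shows that $S_\alpha\subseteq S_0$ for all $\alpha$. Since some edge $o'\alpha$ is present, $S_0\ne0$. The other four rows give, for every $i$,
$$\begin{aligned}\dim S_0&\le\operatorname{rank}T_{q_{2m}o}\le\operatorname{rank}T_{q_{2i}o}\le\operatorname{rank}T_{q_{2i-1}q_{2i}}\\&\le\operatorname{rank}T_{fq_{2i-1}}\le\sum_{\alpha\in e_i}\operatorname{rank}T_{\alpha f}\le\sum_{\alpha\in e_i}\dim S_\alpha .\end{aligned}$$
Hence $S_0$ is the orthogonal direct sum of the $S_\alpha$ with $\alpha\in e_i$. The projections of $S_0$ on the $S_\alpha$ solve the hypergraph, which proves the claim.

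Finally, for fixed $L$, all eigenfunctions lie in a space of dimension at most $L|V^2|$. The statement $L^*\le L$ is then a first-order sentence over the real numbers, which is decidable by Tarski's theorem. A computable bound on the finite values of $L^*$ would therefore decide whether $L^*$ is finite. $\square$
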